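# The Splice Bootstrap and the Limits of Resampling Dependent Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bootstrap that is to serve arbitrary statistics of a time series must turn one observed path into new paths of the same length, whose law is close to the true one in total variation. We determine how much new randomness such paths can contain. Let $J_k$ be the mutual information between the past and the future given the last $k$ symbols. A method is proposed that cuts the sample at about $K$ occurrences of one context and permutes the pieces. For every stationary process and every sample size $n$, its error is at most $\sqrt{2KJ_k}$. The method is optimal among all algorithms. Over finite-alphabet processes with $J_k\le\psi(k)$, where $\psi$ decreases to zero and satisfies a doubling condition, $D_n$ fresh bits can be introduced with uniformly vanishing error if and only if $D_n=o(\log n/\psi(\log n))$. Under $\beta$-mixing with no rate, the limit is an arbitrary constant multiple of $\log n$. Under ergodicity alone, every consistent method essentially returns its input on some Markov chain.**

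## I. Introduction

The largest loss of a portfolio, or the performance of an algorithm that learns as the data arrive, is a function of an entire time series. One record gives one value of such a statistic. Sani, Lazaric and Ryabko [18] proposed to obtain further values by modifying the record at random, so that the result resembles another realization of the same process. Their theorem holds for all stationary ergodic processes, but concerns the replacement of a single symbol. They give no guarantee for the law of the generated path, or for complex statistics of it.

The guarantee that covers all statistics at once is closeness in total variation. Returning the sample unchanged achieves it, so the question is quantitative: *how much new randomness can be put into a single path without any statistic noticing?* We measure this randomness by the negative logarithm of the conditional probability of the output given the sample, and call it *novelty*. For Markov chains of known order, novelty proportional to the length $n$ is attainable [13]. This paper answers the question for processes of infinite memory. For finite alphabets the results are as follows.

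| Assumption on the process | Attainable novelty |
|---|---|
| $J_k\le\psi(k)$, uniformly valid methods | exactly $o(\log n/\psi(\log n))$ |
| $\beta$-mixing, no rate | any constant multiple of $\log n$ |
| stationary ergodic | bounded |

The positive results come from one algorithm, the *splice bootstrap*. It chooses a context, cuts the sequence at some of its occurrences, and permutes the segments between the cuts. All cuts follow the same context, and yet no position is cut with probability above $K/n$, whatever the data. The second property allows the error to be bounded by the average dependence of the process. The resulting bound holds in finite samples, on any alphabet, under stationarity alone.

The negative results apply to all algorithms. We hide rare, nearly deterministic rules in a Markov chain. A single sample reveals almost nothing about them, and an output with too much novelty breaks one.

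The aim differs from that of the classical bootstrap. The generated paths are nearly exchangeable with the sample, but are not independent of it. They give Monte Carlo tests and variance reduction for any statistic. They do not give a confidence interval for the sample mean, which they leave unchanged.

**Prior work.** Permuting the segments between visits to a state preserves the law of a Markov chain. This classical fact [7] is the source of our rearrangement, and it underlies exact tests [5] and regenerative bootstraps [1, 4]. Joining pieces whose ends match is also the idea of the matched-block bootstrap [6], analysed for smooth functions of means, and of twin surrogates [20]. Universal simulation maximizes the conditional entropy of the output while preserving its law. It is understood for parametric families [13] and Markov sources of unknown order [11]. A related lower bound, on the complexity of steganographic systems, appears in [16].

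Approximate exchangeability in total variation is obtained in [2] for parametric models. For $\beta$-mixing series, [3] bounds the total variation effect of exchanging two parts of the sample after deleting a gap, and [10] analyses tests based on time shifts. In the much weaker $\bar d$ distance, B-processes can be learned from one path [14]. Our impossibility proofs pass to a limit of processes that mislead the algorithm at successive sample sizes, as in [14, 17].

## II. Preliminaries

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process with law $P$ on a standard Borel alphabet $A$. Write $X_{s:t}=(X_s,\dots,X_t)$, and let $\boldsymbol X=X_{1:n}$ be the sample. Logarithms are natural, and $\mathrm{TV}$ is the largest difference between the probabilities of an event. Except in Theorem 1, its examples and Corollary 1, $A$ is finite with $|A|\ge2$.

A *bootstrap* is a sequence of Markov kernels $\mathcal B_n$ from $A^n$ to $A^n$. Its output is denoted by $\boldsymbol Y$.

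**Definition 1.** *The* error $\mathrm{err}_n(P)$ *is the total variation distance between the laws of $\boldsymbol Y$ and $\boldsymbol X$. A bootstrap is* consistent *for $P$ if $\mathrm{err}_n(P)\to0$, and* uniformly consistent *on a class if the convergence is uniform over that class. Its* novelty *is the random variable*
$$N_n=-\log\mathcal B_n(\boldsymbol Y\mid\boldsymbol X).$$

Thus $\mathbb EN_n=H(\boldsymbol Y|\boldsymbol X)$. We study $N_n$ in probability, because its mean can be inflated by returning noise with vanishing probability.

Fix a function $\phi$ on $A$ with finitely many values, taken to be the identity when $A$ is finite. The *context* at time $t$ is $W_t=(\phi(X_{t-k+1}),\dots,\phi(X_t))$. The dependence that it fails to capture is measured by
$$J_k=I(X_{\le0};X_{>0}\mid W_0),\qquad \delta_k=\mathbb E\,\mathrm{TV}\big(P(X_{>0}\in\cdot\mid X_{\le0}),\,P(X_{>0}\in\cdot\mid W_0)\big).$$
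Pinsker's inequality gives $\delta_k\le\sqrt{J_k/2}$. For finite $A$, put $h_i=H(X_0|X_{-i:-1})$ and $h=\lim h_i$. By the chain rule,
$$J_k=\sum_{i\ge k}(h_i-h).\tag{1}$$
Also, $J_k$ is a supremum of conditional informations between finite blocks. It is therefore lower semicontinuous in $P$ for weak convergence.

Let $\beta(g)$ be the total variation distance between the law of $(X_{\le0},X_{>g})$ and the product of its two marginals. The process is *$\beta$-mixing* if $\beta(g)\to0$. On a finite alphabet this implies $\delta_k\to0$ (Lemma 1 in Appendix A).

We write $\mathcal M$ for the stationary Markov chains of finite order whose transition probabilities are all positive. The *B-processes* are the $\bar d$-limits of mixing Markov chains of finite order. They are ergodic [19].

## III. The Splice Bootstrap

The algorithm is shown in Fig. 1. An initial portion of the sample, the *pilot*, is used to choose a context $w$ and to estimate its frequency. Later occurrences of $w$ are marked at a rate inversely proportional to this estimate.

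> **INPUT:** sequence $\boldsymbol X$, intensity $K$, context length $k$, pilot size $n_0$
>
> 1. Set $s=n_0+k-1\le n$. Let $\hat P$ be the empirical distribution of $W_k,\dots,W_s$.
> 2. Draw $w\sim\hat P$ and set $p=\min\{1,K/(n\hat P(w))\}$.
> 3. Mark each $t\in\{s+1,\dots,n\}$ with $W_t=w$, independently, with probability $p$.
> 4. If there are fewer than three marks, return $\boldsymbol X$. Otherwise let $t_0<\dots<t_L$ be the marks.
> 5. Put the *segments* $X_{t_{i-1}+1:t_i}$, $1\le i\le L$, in uniformly random order. Leave the *head* $X_{1:t_0}$ and the *tail* $X_{t_L+1:n}$ in place.
>
> **OUTPUT:** the rearranged sequence $\boldsymbol Y$

Fig. 1. Pseudo-code of the splice bootstrap.

Replicates $\boldsymbol Y^1,\dots,\boldsymbol Y^B$ are obtained by repeating step 5 independently, with the same marks.

The analysis uses two properties of the marks. First, they are causal: given $X_{1:t}$, with $t\ge s$, the context $w$ and the marks up to time $t$ are independent of $X_{>t}$. Second, for every $t$,
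$$\Pr(t\text{ is marked}\mid\boldsymbol X)\le \frac Kn.\tag{2}$$
Indeed, $W_t$ is chosen with probability $\hat P(W_t)$, and $t$ is then marked with probability at most $K/(n\hat P(W_t))$. Inequality (2) holds however poor the estimate $\hat P$ may be.

On a finite alphabet, the *standard parameters* are $k=\lfloor\frac12\log_{|A|}n\rfloor$ and $n_0=\lceil n^{3/4}\rceil$.

## IV. Theoretical Guarantees

The first result bounds the error for the whole path. All proofs for this section are in Appendices A–C.

**Theorem 1.** *Let $P$ be any stationary process on a standard Borel alphabet. For any parameters of the splice bootstrap, put*
$$\varepsilon=\min\big\{K\delta_k,\ \sqrt{KJ_k/2}\,\big\}.$$
*For every $B$, the law of $(\boldsymbol X,\boldsymbol Y^1,\dots,\boldsymbol Y^B)$ is within $\varepsilon$ in total variation of an exchangeable law. In particular, $\mathrm{err}_n(P)\le2\varepsilon$.*

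With standard parameters and fixed $K$, the method is thus consistent for every finite-alphabet $\beta$-mixing process.

Rates allow $K$ to grow. Suppose the conditional probabilities given the past are bounded away from zero, and change by $O(k^{-b})$ when symbols more than $k$ steps back are altered, where $b>1/2$. Then $h_k-h=O(k^{-2b})$, so $J_k=O(k^{1-2b})$. For a real-valued example, take a Gaussian autoregression of order one, $k=1$, and an optimal quantizer $\phi$ with $M$ levels. Then $J_1=O(\mathbb E\operatorname{Var}(X_0|W_0))=O(M^{-2})$.

Each cut contributes novelty of order $\log n$.

**Proposition 1.** *Let $P$ be ergodic, with $h>0$ and $\delta_k\to0$. With standard parameters and $1\le K=K_n\le n^{1/20}$, the splice bootstrap satisfies*
$$\Pr\big(N_n\le\tfrac1{24}K\log n\big)\le 36/K+o(1).$$

We now show that no algorithm does better. Call $\psi:[0,\infty)\to(0,\infty)$ a *rate* if it is non-increasing and $\sup_t\psi(t)/\psi(2t)<\infty$. Define
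$$\mathcal C_\psi=\{P\text{ stationary}:J_k(P)\le\psi(k)\text{ for all }k\ge0\},\qquad \Gamma_n=\frac{\log n}{\psi(\log n)}.$$

**Theorem 2.** *Let $\psi$ be a rate tending to zero.*

*(i) If $D_n=o(\Gamma_n)$, there is a splice bootstrap that is uniformly consistent on $\mathcal C_\psi$ and satisfies $\Pr(N_n\ge D_n)\to1$ for every ergodic $P\in\mathcal C_\psi$ with $h>0$.*

*(ii) Let any bootstrap be uniformly consistent on $\mathcal C_\psi$. Then $N_n/\Gamma_n\to0$ in probability under every $P\in\mathcal M$ with $J_k(P)<\psi(k)$ for all $k$. This includes every i.i.d. process of full support.*

For $\psi(k)=(1+k)^{-b}$ the threshold is $(\log n)^{b+1}$. A method that is valid over this class can therefore renew only a polylogarithmic number of bits, even when the data happen to be fair coin tosses.

Giving up uniformity does not change the order $\Gamma_n$. The next theorem also treats classes with no rate of decay.

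**Theorem 3.** *Let $\mathcal B$ be any bootstrap and let $\epsilon>0$.*

*(i) Let $\psi$ be any rate, possibly constant. If $\mathcal B$ is consistent for every $\beta$-mixing process in $\mathcal C_\psi$, there are $P\in\mathcal M\cap\mathcal C_\psi$ and $C<\infty$ such that*
$$\limsup_n\Pr(N_n>C\,\Gamma_n)\le\epsilon .$$

*(ii) If $\mathcal B$ is consistent for every B-process, there are $P\in\mathcal M$ and $C<\infty$ with the following property. For all large $n$, with probability at least $1-\epsilon$, we have $N_n\le C$, and deleting $C$ symbols from each end of $\boldsymbol Y$ leaves a contiguous subword of $\boldsymbol X$.*

Taking $\psi\equiv1$ in (i) shows that $O(\log n)$ is the limit under $\beta$-mixing alone. By Theorem 1 and Proposition 1, a large fixed $K$ attains any constant multiple of $\log n$ with probability arbitrarily close to one.

Part (ii) settles the setting of [18] for unrestricted statistics. If only stationarity and ergodicity are assumed, a method that always produces substantially new paths is exposed by some statistic on some process. This does not contradict the one-symbol guarantee of [18].

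Two questions remain open. When $J_k$ decays exponentially, Theorem 1 and Proposition 1 give novelty $n^c$ for some $c>0$, but we do not determine the best exponent. We also prove no lower bounds for smooth classes of real-valued processes.

## V. Complex Statistics

Theorem 1 requires no regularity of the statistic.

**Corollary 1.** *In the setting of Theorem 1, let $f:A^n\to\mathbb R$ be measurable.*

*(i) The p-value $\hat p=\big(1+\#\{b:f(\boldsymbol Y^b)\ge f(\boldsymbol X)\}\big)/(B+1)$ satisfies $\Pr(\hat p\le u)\le u+\varepsilon$ for all $u\in[0,1]$.*

*(ii) Let $0\le f\le1$ and $\theta=\mathbb Ef(\boldsymbol X)$. Let $\tilde\theta$ and $\tilde s^2$ be the mean and variance of the empirical distribution of $f(\boldsymbol Y^1),\dots,f(\boldsymbol Y^B)$. Then $|\mathbb E\tilde\theta-\theta|\le2\varepsilon$ and*
$$\big|\,\mathbb E(\tilde\theta-\theta)^2-\big(\operatorname{Var}f(\boldsymbol X)-\mathbb E\tilde s^2\big)\big|\le2\varepsilon .$$

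*Proof.* Part (i) holds with $\varepsilon=0$ under any exchangeable law. For (ii), use $\mathrm{err}_n\le2\varepsilon$ and the identity $B^{-1}\sum_b(f(\boldsymbol Y^b)-\theta)^2=(\tilde\theta-\theta)^2+\tilde s^2$. □

Part (i) gives tests of stationarity with any statistic. By conditioning, it also gives tests of independence between $\boldsymbol X$ and an arbitrary second series. Part (ii) says that, up to $2\varepsilon$, averaging over replicates improves on the single-path estimate by the expected spread of the replicates.

For the maximum drawdown studied in [18], the improvement can be identified. Let $g:A\to\mathbb R$, and let $S_n^0\in C[0,1]$ interpolate the partial sums $n^{-1/2}\sum_{t\le j}g(X_t)$ linearly at the points $j/n$. Define $S_n^b$ from $\boldsymbol Y^b$ in the same way.

**Proposition 2.** *Let $P$ be ergodic with $\delta_k\to0$, and suppose $S_n^0$ converges in law to a Brownian motion $S$ with variance parameter $\sigma^2$. Use the standard parameters. As $n\to\infty$ and then $K\to\infty$, the tuple $(S_n^0,\dots,S_n^B)$ converges in law to $B+1$ copies of $S$ that share their endpoint and are conditionally independent given it.*

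The proof is in Appendix D. Limits of this kind are familiar for block permutations [8].

The drawdown $F(z)=\max_{u\le v}(z(u)-z(v))$ is continuous. Letting $B\to\infty$ last, its bootstrap average therefore tends in law to $\mathbb E[F(S)\mid S(1)]$. This is also the limit, at mean zero, of the minimum-variance unbiased estimator for i.i.d. Gaussian steps of unknown mean and variance $\sigma^2$.

## Appendix A. Proof of Theorem 1

Let $\mu$ be the joint law of $\boldsymbol X$, $w$ and the marks. By causality, these can be generated in time order, drawing $X_{t+1}$ from $P(\cdot|X_{1:t})$.

For $s\le j\le n$, define $\lambda_j$ by the same procedure with one change. If there is a mark in $(j,t]$, and $u$ is the last such mark, then $X_{t+1}$ is drawn from
$$P(X_{t+1}\in\cdot\mid W_u=w,\ X_{u+1:t}).$$
Thus $\lambda_n=\mu$, while under $\lambda:=\lambda_s$ the process forgets everything but $w$ at each mark.

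**Exchangeability under $\lambda$.** Condition on $w$ and the head, which determine $p$, and continue the generation beyond time $n$. After a mark at $u$, every later context is a function of $w$ and the symbols after $u$. By stationarity, successive segments are therefore i.i.d. They are finite almost surely, by Poincaré recurrence.

The event $\{L=l\}$ says that the first $l$ segments fit into $n-t_0$ places and the first $l+1$ do not. This event and the tail are unchanged when the first $l$ segments are permuted. So, given the head, the tail and the multiset of segments, the order of the segments is uniform. It follows that $\boldsymbol X,\boldsymbol Y^1,\dots,\boldsymbol Y^B$ are conditionally i.i.d. under $\lambda$. (With fewer than three marks they are all equal.) It remains to show that $\mathrm{TV}(\mu,\lambda)\le\varepsilon$.

**The bound by $\delta_k$.** The laws $\lambda_{j-1}$ and $\lambda_j$ agree with $\mu$ up to time $j$, including the decision whether to mark $j$. If $j$ is unmarked, they continue by the same rule.

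If $j$ is marked, each draws a future, follows it to the next mark, and from there applies the same rule as the other. The future has law $P(X_{>j}\in\cdot|X_{1:j})$ under $\lambda_j$, and $P(X_{>j}\in\cdot|W_j)$ under $\lambda_{j-1}$. By (2) and convexity of $\mathrm{TV}$,
$$\mathrm{TV}(\lambda_{j-1},\lambda_j)\le\mathbb E_\mu\Big[\mathbf 1\{j\text{ marked}\}\,\mathrm{TV}\big(P(X_{>j}\in\cdot|X_{1:j}),P(X_{>j}\in\cdot|W_j)\big)\Big]\le\frac Kn\delta_k .$$
Summing over $j$ gives $\mathrm{TV}(\mu,\lambda)\le K\delta_k$.

**The bound by $J_k$.** For $s<u\le t<n$, put
$$d_{u,t}=\mathrm{KL}\big(P(X_{t+1}\in\cdot|X_{1:t})\,\big\|\,P(X_{t+1}\in\cdot|W_u,X_{u+1:t})\big).$$
This is a non-negative function of $\boldsymbol X$, with mean $I(X_{1:u};X_{t+1}|W_u,X_{u+1:t})$. The chain rule and (2) give
$$\begin{aligned}
\mathrm{KL}(\mu\|\lambda)&=\sum_{s<u\le t<n}\mathbb E_\mu\big[\mathbf 1\{u\text{ is the last mark up to }t\}\,d_{u,t}\big]\\
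&\le\frac Kn\sum_{s<u<n}I(X_{1:u};X_{u+1:n}\mid W_u)\ \le\ KJ_k .
\end{aligned}$$
Pinsker's inequality gives $\mathrm{TV}(\mu,\lambda)\le\sqrt{KJ_k/2}$. Finally, $\boldsymbol X$ and $\boldsymbol Y$ have the same law under $\lambda$, so $\mathrm{err}_n\le2\varepsilon$. □

The following fact is essentially known (compare [9]).

**Lemma 1.** *A $\beta$-mixing process on a finite alphabet has $\delta_k\to0$.*

*Proof.* Let $\Pi$ be the product of the laws of $X_{\le0}$ and $X_{>0}$, and let $\Pi(E)=0$. Fix $g$. Let $E'$ be the set of pairs $(x,z)$ such that $(x,v,z)\in E$ for some $v\in A^g$ with $P(X_{1:g}=v|X_{>g}=z)>0$. Then $E'$ is null for the product of the laws of $X_{\le0}$ and $X_{>g}$. Hence
$$P(E)\le P\big((X_{\le0},X_{>g})\in E'\big)\le\beta(g).$$
Letting $g\to\infty$ shows that $P$ has a density $\rho$ with respect to $\Pi$. Then $2\delta_k=\|\rho-\mathbb E_\Pi[\rho|X_{>-k}]\|_{L^1(\Pi)}$, which tends to zero by martingale convergence. □

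## Appendix B. Proofs of Proposition 1 and Theorem 2(i)

We need a law of large numbers for growing contexts. For $\beta$-mixing processes a sharper one is in [12].

**Lemma 2.** *Let $P$ be ergodic with $\delta_j\to0$, and let $k=k_n\ge1$ and $u=u_n$ satisfy $k|A|^k=o(u)$. The expected $\ell_1$ distance between the empirical distribution of $W_1,\dots,W_u$ and the law of $W_0$ tends to zero.*

*Proof.* Put
$$\Delta_G=\mathbb E\Big\|\frac1G\sum_{g=0}^{G-1}P(X_{>g}\in\cdot\mid X_{\le0})-P(X_{>0}\in\cdot)\Big\|_1 .$$
Replacing the condition $X_{\le0}$ by $X_{1-j:0}$ costs at most $2\delta_j$. By stationarity,
$$\Delta_G\le2\delta_j+\sum_{v\in A^j}\mathbb E\Big|\frac1G\sum_{g=0}^{G-1}\mathbf 1\{X_{1-j-g:-g}=v\}-P(v)\Big|.$$
The ergodic theorem, followed by $j\to\infty$, gives $\Delta_G\to0$.

For $g<G$, let $Q_{t,g}$ be the conditional law of $W_t$ given $X_{\le t-k-g}$. The variables $\mathbf 1\{W_t=v\}-Q_{t,g}(v)$ are centred, have variance at most $P(v)$, and are uncorrelated at lags of at least $k+g$. By Cauchy–Schwarz, the empirical distribution is within $\sqrt{2(k+G)|A|^k/u}$, in expected $\ell_1$ distance, of the average of $Q_{t,g}$ over $1\le t\le u$ and $g<G$.

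Replacing $Q_{t,g}$ by $Q_{t+g,g}$ changes this average by at most $2G/u$. For each $t$, the measure $G^{-1}\sum_gQ_{t+g,g}$ is at expected distance at most $\Delta_G$ from the law of $W_0$. Let $n\to\infty$ and then $G\to\infty$. □

**Proof of Proposition 1.** There are at most $\sqrt n$ contexts, so $\Pr(\hat P(w)<n^{-11/20})\le n^{-1/20}$. Hence $p\le n^{-2/5}$ with probability $1-o(1)$.

Let $I\subset(s,n]$ be an interval of length proportional to $n$, and let $\hat P_I$ be the empirical distribution of its contexts. Since $w\sim\hat P$, Lemma 2 gives
$$\mathbb E\big|\hat P_I(w)/\hat P(w)-1\big|\le\mathbb E\|\hat P_I-\hat P\|_1\to0 .$$
Consequently,
$$\mathbb E[\text{number of marks in }I\mid\boldsymbol X,w]=K\frac{|I|}n\,(1+o_P(1)).\tag{3}$$

We may assume $K>36$. Put $\ell=\lceil\log^2n\rceil$, and call the head, the tail and the segments *pieces*. Call $t$ *recognizable* if each of $X_{t-\ell+1:t}$ and $X_{t+1:t+\ell}$ occurs only once in $\boldsymbol X$. Call a mark *intact* if the piece ending there is followed in $\boldsymbol Y$ by the same piece as in $\boldsymbol X$. Let $\mathcal G$ be the event that $p\le n^{-2/5}$ and the following four conditions hold.

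1. *There are between $K/2$ and $2K$ marks.* By (3) and Chebyshev's inequality, this fails with probability at most $20/K+o(1)$.
2. *All pieces have length at least $2\ell$.* By (2), the probability that this fails while $p\le n^{-2/5}$ is at most $2\ell K(n^{-2/5}+n^{-1})=o(1)$.
3. *At most $K/8$ marks are unrecognizable.* If $R_\ell$ is the first return time of $X_{1:\ell}$, then $\ell^{-1}\log R_\ell\to h$ almost surely [15, 19], and likewise for the reversed process. Since $h>0$, a given $t\in[\ell,n-\ell]$ is unrecognizable with probability $o(1)$, uniformly in $t$. By (2) and Markov's inequality, the condition fails with probability $o(1)$.
4. *At most $K/8$ marks are intact.* Given $L\ge2$ segments, the expected number of intact marks is $(L+1)/L\le2$. So this adds at most $16/K$ to the probability of failure.

Thus $\Pr(\mathcal G^c)\le36/K+o(1)$.

Let $D(x,y)$ be the set of $t\in[\ell,n-\ell]$ such that $x_{t-\ell+1:t+\ell}$ does not occur in $y$. On $\mathcal G$ we have $|D(\boldsymbol X,\boldsymbol Y)|\le4\ell K$, because each such window contains a cut.

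On $\mathcal G$, every recognizable mark $t$ that is not intact belongs to $D(\boldsymbol X,\boldsymbol Y)$. To see this, suppose that its window occurs in $\boldsymbol Y$. By condition 2, one half of the occurrence lies within a piece, say the left half. By uniqueness, this half is the end of the piece that ends at $t$. The right half is then the beginning of the next piece of $\boldsymbol Y$, and by uniqueness that piece starts at $t+1$. So $t$ is intact. The other case is symmetric.

Hence on $\mathcal G$ at least $K/4$ points of $D(\boldsymbol X,\boldsymbol Y)$ are marked. A union bound gives, for all $x,y$ and large $n$,
$$\Pr(\boldsymbol Y=y,\ \mathcal G\mid\boldsymbol X=x)\le(4\ell Kn^{-2/5})^{K/4}\le n^{-K/12}.$$
At most $n^{K/24}$ sequences $y$ have $\mathcal B_n(y|x)\ge n^{-K/24}$. Summing over them,
$$\Pr\big(N_n\le\tfrac1{24}K\log n\big)\le\Pr(\mathcal G^c)+n^{-K/24}.\qquad\square$$

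**Proof of Theorem 2(i).** Use the standard parameters and
$$K=\max\{24D_n/\log n,\ \psi(\log n)^{-1/2}\}.$$
Then $K\to\infty$ and $K\psi(\log n)\to0$. The doubling condition gives $\psi(k)=O(\psi(\log n))$, and it implies that $1/\psi$ grows at most polynomially. So $K\psi(k)\to0$ and $K$ is at most polylogarithmic. Apply Theorem 1 and Proposition 1. □

## Appendix C. Proofs of Theorem 2(ii) and Theorem 3

Fix $P\in\mathcal M$ of order $r$ and an integer $a\ge3$. Let $\kappa\in(0,1/2]$ be a lower bound on the transition probabilities of $P$ and of its time reversal. Put
$$T=n^a,\qquad m=2\lceil(2a+1)\kappa^{-1}\log n\rceil ,$$
so that $(1-\kappa)^{m/2}\le n^{-2a-1}$.

Call a sequence *simple* if no word of length $m/2$ occurs in it twice. Given the earlier symbols, each value of a symbol has probability at most $1-\kappa$. Therefore
$$P(X_{1:T}\text{ is not simple})\le T^2(1-\kappa)^{m/2}\le1/n.\tag{4}$$

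For $x,y\in A^n$, call an index $i\le n-m$ *new* if $y_{i:i+m-1}$ does not occur in $x$, and *old* otherwise. Let $V_n$ be the number of new indices for $(\boldsymbol X,\boldsymbol Y)$.

### A. Novelty requires new words

**Lemma 3.** *There is a constant $C_P$ such that, for every bootstrap, $N_n\le C_P(V_n+\log n)$ with probability $1-o(1)$ under $P$. Moreover, for fixed $v$ and large $n$, if $\boldsymbol X$ is simple and $V_n\le v$, then $Y_{v+1:n-v-1}$ occurs in $\boldsymbol X$.*

*Proof.* Let $x$ be simple and let $y$ have at most $v$ new indices. Divide the old indices into maximal groups in which consecutive members differ by at most $m/2$. The windows of consecutive members overlap in at least $m/2$ symbols, and the overlap occurs only once in $x$. So the windows of a group together form one subword of $x$.

Successive groups are separated by at least $m/2$ new indices, so there are at most $1+2v/m$ groups. At most $v+m$ positions of $y$ are covered by no old window. A group is described by its first index, its last index and its location in $x$. Hence the number of possible $y$ is at most
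$$(n^3+1)^{1+2v/m}|A|^{v+m}\le e^{C(v+\log n)},$$
with $C$ independent of $n$ and $v$. Those among them with $\mathcal B_n(y|x)<n^{-2}e^{-C(v+\log n)}$ have total conditional probability at most $n^{-2}$. Summing over $v\le n$ and using (4) proves the first claim.

For fixed $v$ and large $n$ we have $v<m/2$, so there is exactly one group. Its first index is at most $v+1$ and its last is at least $n-m-v$. This proves the second claim. □

### B. New words break hidden rules

**Lemma 4.** *Let $\mathcal B$ be consistent for $P$, and let $\alpha=\alpha_n\in[n^{-1/2},1]$. There are chains $P'=P'_n\in\mathcal M$, of order $n$, such that:*

*(a) $P'\to P$ weakly;*

*(b) for large $n$, $\ h_r(P')-h(P')\le4\alpha\log(1/\kappa)$ and $J_m(P')\le n^{2-a}$;*

*(c) $\mathrm{err}_n(P')\ge\mathbb E_P\big[1-(1-\alpha\kappa)^{V_n}\big]-2\alpha-o(1)$.*

*Proof.* **Construction.** Draw a table $\tau=(\tau_u)_{u\in A^m}$ with independent entries. The entry $\tau_u$ is blank with probability $1-\alpha$, and equals $b\in A$ with probability $\alpha P(b|u)$. With $\gamma=n^{-2}$, set
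$$q_\tau(b|u)=\begin{cases}P(b|u)&\text{if }\tau_u\text{ is blank},\\ (1-\gamma)\mathbf 1\{b=\tau_u\}+\gamma P(b|u)&\text{otherwise.}\end{cases}$$
Given $\tau$, let $Z\in A^T$ have the law
$$Q_\tau(z)=P(z_{1:m})\prod_{t=m+1}^Tq_\tau(z_t|z_{t-m:t-1}).$$
Let $P_\tau$ be the stationary process obtained by concatenating independent blocks of law $Q_\tau$, with a uniformly random phase. We take $P'$ to be the Markov chain of order $n$ with the same $(n+1)$-dimensional distribution as $P_\tau$, for a table chosen below. All words have positive probability, so $P'\in\mathcal M$.

We have $\mathbb Eq_\tau(b|u)=P(b|u)$, and a simple sequence uses each entry at most once. So $\mathbb EQ_\tau(z)=P(z)$ for simple $z$. By (4),
$$\mathrm{TV}\big(\text{unconditional law of }Z,\ \text{law of }X_{1:T}\text{ under }P\big)\le1/n.\tag{5}$$

**Property (a).** Fix $d$. The $d$-dimensional distribution of $P_\tau$ is within $O(d/T)$ of the conditional mean, given $\tau$, of the empirical distribution of the $d$-words of $Z$. By (5), the ergodic theorem and Jensen's inequality, its expected distance from that of $P$ tends to zero. So $P_\tau\to P$ weakly, in probability over $\tau$.

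**Property (b).** Let $T\Phi$ be the number of $t\in(m,T]$ for which the entry at $Z_{t-m:t-1}$ is not blank. Reveal the table while generating $Z$. An entry used for the first time is non-blank with probability $\alpha$, independently of what came before. So, when $Z$ is simple, $T\Phi$ is bounded by a binomial variable with parameters $T$ and $\alpha$. Hence
$$\mathbb E(\Phi-2\alpha)_+\le\sqrt{\alpha/T}+1/n=o(\alpha).$$
By Jensen's and Markov's inequalities, $\mathbb E[\Phi|\tau]\le3\alpha$ with probability $1-o(1)$. Fix such a table and put
$$H_\tau=\frac1T\sum_{t=m+1}^T\mathbb E\big[-\log q_\tau(Z_t|Z_{t-m:t-1})\,\big|\,\tau\big].$$
Then $h(P')=h_n(P_\tau)\ge h(P_\tau)=H(Q_\tau)/T\ge H_\tau$.

A conditional entropy is at most the expected logarithmic loss of any predictor. Use the predictors $P(\cdot|\cdot)\ge\kappa$, of order $r$, and $q_\tau\ge\gamma\kappa$, of order $m$, treating the first $m$ positions of each block separately. This gives
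$$h_r(P')\le H_\tau+\Big(3\alpha+\frac mT\Big)\log\frac1\kappa,\qquad h_m(P')\le H_\tau+\frac mT\log\frac1{\gamma\kappa}.$$
The first inequality gives the first half of (b). The second gives the other half, since $J_m(P')\le n\,(h_m(P')-h(P'))$ by (1).

**Property (c).** Let $F_\tau$ be the set of $y\in A^n$ in which some word $u\in A^m$ with a non-blank entry is followed by a symbol other than $\tau_u$. For every table,
$$P_\tau(\boldsymbol X\in F_\tau)\le n/T+n\gamma\le2/n.\tag{6}$$

Up to an error $n/T$ in total variation, a sample $\boldsymbol X$ from $P_\tau$ is a uniformly placed window of $Z$. Generate it this way and apply $\mathcal B_n$. Let $V'$ be the number of distinct words $Y_{i:i+m-1}$, $i\le n-m$, that do not occur in $Z$.

Given $Z$, the window and $\boldsymbol Y$, the entries at these words are still independent with their original laws. Each of them puts $\boldsymbol Y$ in $F_\tau$ with probability at least $\alpha\kappa$. Therefore
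$$\Pr(\boldsymbol Y\in F_\tau)\ge\mathbb E\big[1-(1-\alpha\kappa)^{V'}\big].\tag{7}$$
By (5), we may compute the right side with $Z$ drawn from $P$, at a cost of $1/n$. Then $\boldsymbol X$ is a sample from $P$. By consistency and (4), $\boldsymbol Y$ is simple with probability $1-o(1)$.

Condition on the location of the window, on $\boldsymbol X$, and on a simple $\boldsymbol Y$. Now $V_n-V'$ counts words of $\boldsymbol Y$ that occur in $Z$ but not in $\boldsymbol X$. Consider an interval of $Z$ of length $m$ with $d\ge1$ positions outside the window. Any prescribed values at those positions have conditional probability at most $(1-\kappa)^d$. There are two cases.

- For each $d\le m/2$ there are at most two such intervals. Since $\boldsymbol Y$ is simple, at most one of its $m$-words agrees with the part of the interval inside the window.
- The intervals with $d>m/2$ contribute at most $Tn(1-\kappa)^{m/2}\le1/n$ in expectation.

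So the conditional mean of $V_n-V'$ is at most $2/\kappa+1/n$. The function $v\mapsto1-(1-\alpha\kappa)^v$ has increments at most $\alpha\kappa$. Hence (7) is at least $\mathbb E_P[1-(1-\alpha\kappa)^{V_n}]-2\alpha-o(1)$.

This is a lower bound on the average over $\tau$ of $P_\tau(\boldsymbol Y\in F_\tau)$. The tables suitable for (a) and (b) have probability $1-o(1)$, so one of them satisfies the same bound up to $o(1)$. Together with (6), this proves (c). □

**Lemma 5.** *Let $\psi$ be a rate and $\eta>0$. Choose $a$ so that $n^{2-a}=o(\psi(n))$, and put*
$$\alpha=\frac{\eta\,\psi(m)}{10\,m\log(1/\kappa)} .$$
*Then $1/\alpha\asymp\Gamma_n$. For large $n$, the chain of Lemma 4 satisfies $J_k(P')\le J_k(P)+\eta\psi(k)$ for all $k$.*

*Proof.* The doubling condition makes the choice of $a$ possible and gives $1/\alpha\asymp\Gamma_n$. In particular $1/\alpha$ is at most polylogarithmic, so Lemma 4 applies. By (1) and (b), for large $n$,
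$$J_r(P')\le4\alpha m\log(1/\kappa)+n^{2-a}\le\tfrac12\eta\psi(m).$$
This covers $r\le k\le m$. For $m<k<n$ we have $J_k(P')\le n^{2-a}\le\eta\psi(k)$. For $k\ge n$ we have $J_k(P')=0$. For each of the finitely many $k<r$,
$$J_k(P')=\sum_{i=k}^{r-1}\big(h_i(P')-h_r(P')\big)+(r-k)\big(h_r(P')-h(P')\big)+J_r(P').$$
The first term tends to $J_k(P)$ by (a), the second tends to zero by (b), and the third is at most $\eta\psi(k)/2$. □

### C. Conclusion of the proofs

**Proof of Theorem 2(ii).** Since $J_k(P)=0$ for $k\ge r$, there is $\eta>0$ with $J_k(P)\le(1-\eta)\psi(k)$ for all $k$. The chains of Lemma 5 then belong to $\mathcal C_\psi$, so $\mathrm{err}_n(P'_n)\to0$. By Lemma 4(c), $\alpha V_n\to0$ in probability, that is, $V_n=o_P(\Gamma_n)$. Since $\psi\to0$, we also have $\log n=o(\Gamma_n)$. Lemma 3 completes the proof. □

**Proof of Theorem 3(i).** Suppose the conclusion fails. We have $\log n\le\psi(0)\Gamma_n$, so Lemma 3 gives $\limsup\Pr(V_n>C\Gamma_n)\ge\epsilon$ for every $P\in\mathcal M\cap\mathcal C_\psi$ and every $C$. For each such $P$ and each $\eta>0$, the chains of Lemma 5 therefore satisfy
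$$\limsup_n\mathrm{err}_n(P'_n)\ge\epsilon.\tag{8}$$

We construct chains $P^j\in\mathcal M$ and nested weakly closed sets $U_j$, with $P^j$ in the interior of $U_j$. Let $P^0$ be uniform i.i.d., and let $U_0$ consist of all stationary laws. Given $P^{j-1}$ and $U_{j-1}$, use (8) and Lemma 4(a) to choose $n_j\ge j$ and a chain $P^j$ of order $n_j$, in the interior of $U_{j-1}$, such that
$$\mathrm{err}_{n_j}(P^j)>\epsilon/2,\qquad J_k(P^j)\le J_k(P^{j-1})+2^{-j}\psi(k)\quad\text{for all }k.$$
All these chains lie in $\mathcal C_\psi$. Since $P^j$ is mixing, there is $g_j$ such that, under $P^j$,
$$I(X_{1-n_j:0};X_{g_j+1:g_j+n_j})<2^{-j}.$$
This information and $\mathrm{err}_{n_j}$ are weakly continuous. Choose $U_j\subset U_{j-1}$ so that both strict inequalities hold throughout $U_j$.

Let $P^*$ be a weak limit point of $(P^j)$. It lies in every $U_j$, so $\mathcal B$ is not consistent for it. By lower semicontinuity, $P^*\in\mathcal C_\psi$ and $J_{n_j}(P^*)\le2^{-j}\psi(0)$. Applying the chain rule to the past and then to the future gives, under $P^*$,
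$$I(X_{\le0};X_{>g_j})\le I(X_{1-n_j:0};X_{g_j+1:g_j+n_j})+2J_{n_j}\le2^{-j}(1+2\psi(0)).$$
By Pinsker's inequality and the monotonicity of $\beta$, the process $P^*$ is $\beta$-mixing. This contradicts the hypothesis. □

**Proof of Theorem 3(ii).** We use two facts from [19]. The metric $\bar d$ is complete, and convergence in it implies weak convergence. A mixing Markov chain $P$ is *finitely determined*: ergodic processes that converge to $P$ weakly and in entropy rate converge to it in $\bar d$.

Take $a=3$ and $\epsilon'=\epsilon/3$. Suppose that $\limsup\Pr(V_n>v)>\epsilon'$ for every $P\in\mathcal M$ and every $v$. Apply Lemma 4 with a constant $\alpha\le\epsilon'/8$. Then
$$\limsup_n\mathrm{err}_n(P'_n)>\epsilon'/2,\qquad |h(P'_n)-h(P)|\le4\alpha\log(1/\kappa)+o(1).$$
By finite determination, taking $\alpha$ small makes $\bar d(P'_n,P)$ as small as desired for all large $n$.

As in part (i), we obtain chains $P^j$, integers $n_j\to\infty$ and nested closed neighbourhoods $U_j$ on which $\mathrm{err}_{n_j}>\epsilon'/2$. This time we require $\bar d(P^j,P^{j-1})\le2^{-j}$. The $\bar d$-limit is a B-process lying in every $U_j$, which contradicts the hypothesis.

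So there are $P\in\mathcal M$ and $v$ with $\limsup\Pr(V_n>v)\le\epsilon'$. By (4) and Lemma 3, $Y_{v+1:n-v-1}$ occurs in $\boldsymbol X$ with probability at least $1-\epsilon'-o(1)$. Given $\boldsymbol X$, at most $(2v+2)|A|^{2v+1}$ sequences have this property. Those with conditional probability below $e^{-C}$ have total mass at most $\epsilon'$ once $C$ is large. Taking also $C\ge v+1$ completes the proof. □

## Appendix D. Proof of Proposition 2

Fix $K$. Given $(\boldsymbol X,w)$, the marks are independent, and $p\to0$ in probability. By (3), the conditional law of the marks, rescaled by $1/n$, converges in probability to that of a Poisson process of rate $K$ on $[0,1]$. So the marks and $S_n^0$ converge jointly, with independent limits.

For a fixed number of cuts and a fixed permutation, rearrangement is a continuous function of the path and the cuts. Hence $(S_n^b)_{b=0}^B$ converges in law to
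$$S^b(u)=\int_0^1\mathbf 1\{\pi_b(z)\le u\}\,dS(z),\qquad b=0,\dots,B.$$
Here $\pi_0$ is the identity, and $\pi_1,\dots,\pi_B$ independently permute the intervals between consecutive Poisson points. Given these maps, the $S^b$ are jointly Gaussian, each has the law of $S$, and
$$\operatorname{Cov}\big(S^b(u),S^{b'}(v)\big)=\sigma^2\,\mathrm{Leb}\{z:\pi_b(z)\le u,\ \pi_{b'}(z)\le v\}.$$

Now let $K\to\infty$. The largest gap between Poisson points, including the two end gaps, tends to zero in probability. Let $l_i$ be the lengths of the permuted intervals. Generate $\pi_b$, for $b\ge1$, by sorting independent uniform keys $\xi_i^b$ attached to them. Let $\xi_i^0$ be the left endpoint of the $i$th interval.

Given the intervals and $\xi_i^b$, the sum $\sum_jl_j\mathbf 1\{\xi_j^b<\xi_i^b\}$ has mean $\xi_i^b+o_P(1)$ and variance at most $\max_jl_j$. So $\pi_b(z)$ differs from the key of the interval containing $z$ by an amount that tends to zero in measure. The same variance bound gives, for $b\ne b'$,
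$$\sum_il_i\mathbf 1\{\xi_i^b\le u,\ \xi_i^{b'}\le v\}\to uv\quad\text{in probability}.$$
The cross-covariances therefore tend to $\sigma^2uv$. The marginal laws are fixed, so the joint laws are tight. Their limit is the centred Gaussian law with these covariances. This is the law of the processes $u\mapsto uS(1)+\sigma\,\mathrm{Br}^b(u)$, where the $\mathrm{Br}^b$ are Brownian bridges independent of each other and of $S(1)$. □
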